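# Large Multisector AK Economies Without a Turnpike: Sparse Input Networks and an Exact Law for Gaussian Disaggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local stability of balanced growth in the continuous-time multisector AK model when there are many sectors. In two classes of technologies it fails, with probability tending to one, at every fixed share of consumption in output. The first consists of sparse, strongly connected input networks with a cycle cover, few short cycles, small own inputs and independent random coefficients. There a positive fraction of all modes is unstable. The second arises when a positive invertible technology is split into $n$ nearly identical subsectors, with Gaussian differences of relative size $\tau$, where $n^{-1/2}\ll\tau\ll(\log n)^{-1/2}$. If the original technology has a positive stability threshold for the consumption share, the threshold after splitting is asymptotically exponential with mean $3\pi/(\tau\sqrt n)$. In this class we also find the exact size of own inputs that restores the original threshold.

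**Key words:** Endogenous growth, AK model, turnpike, aggregation, production networks, random matrices.

## 1 Introduction

The one-sector AK model is meant to describe an economy in which many reproducible goods produce one another. Freni, Gozzi and Salvadori [13] made this precise for steady states. For a range of discount rates, their model with $n$ goods has a unique ray of balanced growth, and the inverse of the Frobenius root of the input matrix replaces the coefficient $A$. In Section 6 of their paper they leave the stability of this ray open, and report the general expectation that it holds locally when discounting is low.

That expectation rests on the discounted turnpike theorems of Scheinkman [23] and Cass and Shell [7], and on the results for linear models in discrete time [1, 8]. A theorem for low discounting fixes the technology first and then finds a bound on the discount rate. Conversely, Benhabib and Rustichini [4] and Nishimura and Yano [20] fix a low discount rate and then design a technology with cycles or chaos. Hopf bifurcations of optimal paths are studied in [3] and, with endogenous growth, in [19]. These results do not say what happens for given preferences and a typical technology with many goods. Yet this is the case that the one-sector model is supposed to summarize.

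We answer this question for two opposite kinds of large economy. Impatience is measured by the share $\theta$ of consumption in the value of gross output on the balanced path. The paper provides:

- a deterministic theorem: few short input cycles, together with a determinant that is large relative to the own inputs, force a positive fraction of the modes to be unstable (Theorem 4.1);
- the resulting instability, at every fixed $\theta$, of sparse networks with random coefficients, under the conditions listed in Theorem 4.2;
- the exact asymptotic number of unstable modes, and the limit law of the critical value of $\theta$, when a given technology is split into subsectors with small Gaussian differences (Theorem 5.1).

Thus balanced growth can be stable in an aggregate model and unstable in nearly all of its disaggregated versions. This happens even when the aggregate model is the one-sector AK model. Instability has a concrete meaning here. From almost every initial stock, however close to the ray, an optimal path must at some time close a process or leave a stock idle.

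The question goes back in spirit to May [17]. Moran and Bouchaud [18] brought it to networks of firms, where it concerns the existence of a positive equilibrium. Here the positive steady state exists and is optimal, and the issue is whether other optimal paths stay near it. Random input matrices were used by Bródy [6] and Schefold [22], whose work suggests that large systems resemble one-commodity systems because their subdominant eigenvalues are small. In our Gaussian economies those eigenvalues are small too, and they are what causes the instability.

The paper is organized as follows.

- Section 2 describes the model and the assumptions.
- Section 3 reduces local stability to the location of eigenvalues. The proof is in Appendix A.
- Section 4 treats sparse technologies.
- Section 5 treats Gaussian disaggregation. The proof is in Appendix B.
- Section 6 interprets the results and states their limits.

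## 2 The Model

### 2.1 The optimal control problem

We use the model of [13] with one depreciation rate $\delta$ for employed and idle goods. There are $n$ goods and $n$ processes. Process $i$ at unit intensity produces a unit flow of good $i$ and employs a stock $a_{ij}$ of good $j$. Only good 1 is consumed. Given the initial stock $\bar s$, the problem is to maximize
$$\int_0^\infty e^{-\rho t}u_\sigma(c)\,dt$$
subject to
$$\dot s=x-\delta s-ce_1,\qquad A^Tx\le s,\qquad x\ge0,\qquad c\ge0 .$$
Here $\sigma>0$ and $u_\sigma'(c)=c^{-\sigma}$. The value function is $V$.

Let $\lambda_{PF}$ be the Frobenius root of $A$, and set
$$R=\lambda_{PF}^{-1},\qquad g=\frac{R-\delta-\rho}{\sigma},\qquad \gamma=g+\delta,\qquad \theta=1-\frac{\gamma}{R}.$$
The number $\theta$ increases with $\rho$. With logarithmic utility, $\theta=\rho\lambda_{PF}$.

### 2.2 Main assumptions

**Assumption 2.1** *$A$ is nonnegative and irreducible, $a_{11}>0$, and $\bar s>0$.*

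**Assumption 2.2** *$0\le\delta\le R$ and $0<\theta<1$.*

These place us in the first case of the classification in [13, Theorem 6.11], the only one in which the steady state operates every process.

**Assumption 2.3** *$A$ is invertible, and every complex right eigenvector of $A$ has a nonzero first coordinate.*

We call such a matrix *regular*. By the Hautus test, regularity is equivalent to
$$\det A\cdot\det\big[e_1,A^Te_1,\dots,(A^T)^{n-1}e_1\big]\ne0. \tag{1}$$
It will hold almost surely in our random economies. Every statement below about optimal paths is made under these three assumptions.

### 2.3 Optimality conditions

Divide quantities by $e^{gt}$, and divide current prices $v$ and rentals $q$ by $e^{-\sigma gt}$. Up to an additive constant, the objective becomes $\int_0^\infty e^{-(R-\gamma)t}u_\sigma(c)\,dt$. A path is *price supported* if there are an absolutely continuous $v\ge0$ and a locally bounded $q\ge0$ such that, almost everywhere,
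$$\dot s=x-\gamma s-ce_1,\qquad \dot v=Rv-q,\qquad c^{-\sigma}=v_1, \tag{2}$$
$$z:=s-A^Tx\ge0,\qquad w:=Aq-v\ge0,\qquad x\cdot w=z\cdot q=0, \tag{3}$$
and
$$\lim_{t\to\infty}e^{-(R-\gamma)t}\,s\cdot v=0. \tag{4}$$
The vector $z$ lists the idle stocks and $w$ lists the losses of the processes.

We use the following results of [13, Theorems 3.1, 5.1, 5.3 and Proposition B.2]; see also [12].

- Optimal paths exist, and optimal consumption is unique.
- A price supported path is optimal.
- Every optimal path is price supported, with $v(t)$ in the superdifferential $D^+V(s(t))$ for almost every $t$.
- $V$ is finite and concave on the positive orthant, and $D^+V(\kappa s)=\kappa^{-\sigma}D^+V(s)$ for $\kappa>0$.

Let $v^*$ be the right Frobenius vector with $v_1^*=1$. Balanced growth is the constant solution
$$c^*=1,\qquad x^*=(I-\gamma A^T)^{-1}e_1>0,\qquad s^*=A^Tx^*,\qquad q^*=Rv^*,$$
up to scale. Since $v^*\cdot x^*=R\,v^*\cdot s^*$, equation (2) gives $\theta=c^*/(v^*\cdot x^*)$. So $\theta$ is the consumption share.

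## 3 Local stability of the steady state

**Definition 3.1** *Balanced growth is* stable *if, for every open cone $\mathcal U$ containing $s^*$, all optimal paths starting in some smaller such cone remain in $\mathcal U$. It is a* local turnpike *if, in addition, their stock proportions converge to those of $s^*$. A price supported path is* interior *if $z=w=0$ almost everywhere.*

By (3), a price supported path that is not interior closes a process or leaves a stock idle on a set of times of positive measure.

For a nonzero eigenvalue $\lambda$ of $A$ put
$$h(\lambda)=1-\lambda_{PF}\operatorname{Re}\frac1\lambda .$$
Let $k_A(\theta)$ be the number of eigenvalues, with multiplicity, such that $0<h(\lambda)<\theta$. We call them the *unstable modes*. For $\theta<1$ they are not real, so they come in conjugate pairs. The *critical share* is
$$\theta^*(A)=\min\Big(\{h(\lambda):\lambda\ne\lambda_{PF},\ h(\lambda)\ge0\}\cup\{1\}\Big).$$

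**Proposition 3.2** *Let Assumptions 2.1–2.3 hold.*

*(i) If $\theta<\theta^*(A)$, balanced growth is a local turnpike.*

*(ii) The initial stocks of interior paths form a set of Hausdorff dimension at most $n-k_A(\theta)$.*

*(iii) There is an open cone containing $s^*$ such that every optimal path remaining in it is interior.*

*In particular, balanced growth is unstable if $k_A(\theta)>0$.*

**Proof.** See Appendix A. ∎

**Remark 3.3** This proposition is a tool, and its mechanism is classical. It combines the duality between quantities and prices in the dynamic Leontief system [14] with the pairing of roots in discounted Hamiltonian systems [15]. An eigenvalue $\lambda$ gives a quantity mode with growth rate $R(\theta-h(\lambda))$ and a price mode with growth rate $Rh(\lambda)$. When both rates are positive, no choice of initial prices can remove the divergence. ∎

## 4 Sparse technologies

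The number $\operatorname{tr}A^j-\sum_i a_{ii}^j$ is the total weight of the closed supply chains of length $j$ that involve more than one good.

**Theorem 4.1** *For every $\theta,\kappa\in(0,1)$ there is $\varepsilon>0$ with the following property. Let $A$ be a nonnegative matrix of any order $n$, with $\lambda_{PF}>0$, such that*

*(a) $\operatorname{tr}A^j-\sum_i a_{ii}^j\le\varepsilon n\lambda_{PF}^j$ for $2\le j\le1/\varepsilon$;*

*(b) $|\det A|\ge\prod_i(a_{ii}+\kappa\lambda_{PF})$.*

*Then at least $\varepsilon n$ eigenvalues satisfy*
$$\varepsilon\le h(\lambda)\le\theta-\varepsilon,\qquad |\lambda|\ge\varepsilon\lambda_{PF}. \tag{5}$$

The proof compares logarithmic potentials, in the manner of the Jentzsch–Szegő theorem. Its last step is a form of the fact that a curve is not thin at its endpoint [21].

**Proof.** Normalize $\lambda_{PF}=1$. Suppose there are counterexamples $A_m$ for a sequence $\varepsilon_m\to0$. Their empirical eigenvalue distributions are carried by the closed unit disc. The empirical distributions of their diagonal entries are carried by $[0,1]$. Along a subsequence they converge weakly, to $\nu$ and $\omega$ respectively.

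*Step 1. The two potentials agree on a crescent.* Let
$$\Omega=\{\zeta\ne0:\ 1-\theta<\operatorname{Re}(1/\zeta)<1\}.$$
This set is the image of a strip under inversion, so it is open and connected. It is disjoint from $[0,1]$ and contains the real interval $(1,(1-\theta)^{-1})$. Each compact subset of $\Omega$ satisfies (5) once $\varepsilon$ is small. Hence $\nu(\Omega)=0$, and
$$U_\nu(\zeta)=\int\log|\zeta-\lambda|\,d\nu(\lambda),\qquad U_\omega(\zeta)=\int\log|\zeta-a|\,d\omega(a)$$
are both harmonic on $\Omega$.

The left side of (a) is nonnegative, so $\int\lambda^j d\nu=\int a^jd\omega$ for every $j\ge0$. Expanding the logarithm gives $U_\nu=U_\omega$ for $|\zeta|>1$. By the identity principle, $U_\nu=U_\omega$ on all of $\Omega$.

*Step 2. Passage to the origin.* The function $\log|\lambda|$ is upper semicontinuous, so (b) gives
$$\int\log|\lambda|\,d\nu\ \ge\ \int\log(a+\kappa)\,d\omega>-\infty. \tag{6}$$
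For every $t\in(0,\kappa/2)$ there is $\zeta\in\Omega$ with $|\zeta|=t$. Therefore
$$\int\log\big|t-|\lambda|\big|\,d\nu\ \le\ U_\nu(\zeta)=U_\omega(\zeta)\ \le\ \int\log(a+\kappa/2)\,d\omega .$$
Average over $t\in(0,t_0)$. The left side becomes
$$\int\Big[\log|\lambda|+f\big(t_0/|\lambda|\big)\Big]d\nu,\qquad f(b)=\frac1b\int_0^b\log|1-u|\,du .$$
The function $f$ is bounded below on $(0,\infty)$ and tends to $0$ at $0$. Letting $t_0\to0$ and using Fatou's lemma, we obtain
$$\int\log|\lambda|\,d\nu\le\int\log(a+\kappa/2)\,d\omega,$$
which contradicts (6). ∎

Now suppose that each sector has a few main suppliers, and possibly many minor ones. The main suppliers are described by a directed graph $\Gamma_n$ on $\{1,\dots,n\}$. A *cycle cover* is a permutation $\pi$ such that every $i\to\pi(i)$ is an arc. Loops count as cycles of length one.

**Theorem 4.2** *Fix $d,M\ge1$ and let $A_n=B_n+S_n$, where:*

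1. *$\Gamma_n$ is strongly connected, has out-degrees at most $d$, has a cycle cover, and has $o(n)$ directed cycles of each fixed length;*
2. *$B_n$ vanishes off the arcs of $\Gamma_n$, and its entries on the arcs are independent, lie in $(0,M]$, and have densities bounded by $M$;*
3. *$S_n$ is a deterministic nonnegative matrix with row sums at most $M$, off-diagonal entries tending uniformly to zero, diagonal entries at most $1/(20M)$, and a positive first diagonal entry.*

*Then $A_n$ is almost surely irreducible and regular. For every $\theta_0\in(0,1)$ there is $\varepsilon>0$ such that, for all large $n$,*
$$\mathbb P\big(k_{A_n}(\theta_0)\ge\varepsilon n\big)\ge1-(4/5)^{n/2}.$$
*On this event balanced growth is unstable for every consumption share $\theta\in[\theta_0,1)$.*

**Proof.** *Regularity.* Irreducibility follows from strong connectivity. The left side of (1) is a homogeneous polynomial $P(A)$. By Lin's theorem [16], a pair consisting of a matrix with a given zero pattern and an input vector is generically controllable if every vertex is accessible from the input and the augmented matrix generically has full row rank. Strong connectivity and the cycle cover give these two conditions. The cycle cover also gives $\det B_n\not\equiv0$. Thus $P(B_n)$ is a nonzero polynomial in the arc variables. It is the part of highest degree of $P(B_n+S_n)$, so (1) holds almost surely.

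*The determinant.* If $\xi$ has density at most $M$, then for every real $b$
$$\mathbb E|\xi+b|^{-1/2}\le M\int_{|u|\le1/(2M)}|u|^{-1/2}du=\sqrt{8M}.$$
Condition on the entries outside a cycle cover. Then $\det A_n$ is affine in each of the $n$ remaining variables, and their product has coefficient $\pm1$. Integrating out one variable at a time gives $\mathbb E|\det A_n|^{-1/2}\le(8M)^{n/2}$. By Markov's inequality,
$$|\det A_n|\ge(10M)^{-n} \tag{7}$$
outside an event of probability $(4/5)^{n/2}$.

Assume (7) and put $C=(d+1)M$, which bounds the row sums. Then $1/(10M)\le\lambda_{PF}\le C$. Take $\kappa=1/(40MC)$. Apart from the $o(n)$ loops of $\Gamma_n$, we have $a_{ii}+\kappa\lambda_{PF}\le3/(40M)$. Hence (b) holds for large $n$.

*The traces.* Fix $j$. Closed walks of length $j$ that use an off-diagonal entry of $S_n$ have total weight at most $jC^{j-1}n\cdot o(1)$. Every other nonconstant closed walk visits a vertex lying on a cycle of $\Gamma_n$ of length at most $j$. There are $o(n)$ such vertices, and the closed walks through a given vertex have total weight at most $jC^j$. So (a) holds for large $n$, and Theorem 4.1 applies. ∎

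The theorem covers a natural way of splitting a given technology. Let $\bar A$ be a positive $r\times r$ matrix with $r\ge2$. Divide each sector into $N$ subsectors, and draw independent uniform permutations $\pi_{ij}$ of $\{1,\dots,N\}$. Subsector $(i,u)$ employs the amount $\bar a_{ij}\xi_{iju}$ of the good $(j,\pi_{ij}(u))$. The $\xi_{iju}$ are independent copies of a bounded positive variable with mean one and bounded density, independent of the permutations. Add $1/N$ to $a_{11}$ and call the resulting matrix $A_N$. Its block sums, divided by $N$, converge in probability to the entries of $\bar A$.

**Corollary 4.3** *For every such $\bar A$ and every $\theta_0\in(0,1)$ there is $\varepsilon>0$ such that, with probability tending to one, $A_N$ is irreducible and regular and $k_{A_N}(\theta_0)\ge\varepsilon N$.*

**Proof.** The permutations $\pi_{ii}$ form a cycle cover. The expected number of cycles of length $j$ is at most $(rN)^j/(N-j)^j$, which is bounded. Two independent uniform permutations generate a transitive group with probability tending to one [9]. Apply this to $\pi_{11}$ and $\pi_{21}\circ\pi_{12}$. Every subsector is linked to and from sector 1, so the graph is strongly connected. Now apply Theorem 4.2 conditionally on the graph. ∎

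**Remark 4.4** Neither hypothesis of Theorem 4.1 can be dropped. Symmetric matrices can satisfy (b), and they have real spectrum and no unstable modes. Next take $A=\alpha I+(1-\alpha)\Pi$, where $\Pi$ is a cyclic permutation matrix and $1/2<\alpha<1$. It satisfies (a) for large $n$. Its eigenvalues other than $1$ lie in the open disc with diameter $[0,1]$, where $h<0$. This also shows that Theorem 4.2 needs some restriction on own inputs. ∎

## 5 Gaussian disaggregation

We turn to the opposite case, in which every subsector buys from all the others. Let $\bar A$ be a positive invertible $r\times r$ matrix with Frobenius root $\bar\lambda$ and with $\theta^*(\bar A)>0$. The case $r=1$ is the one-sector AK model. Let $n=rN$, let $\mathbf 1$ be the vector of $N$ ones, and set
$$A_n=\bar A\otimes\frac{\mathbf 1\mathbf 1^T}{N}+\frac{\bar\lambda\tau_n}{n}\big(G_n+\beta\sqrt n\,I\big). \tag{8}$$
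Here $G_n$ has independent standard normal entries, and the constant $\beta\ge0$ measures additional own inputs. We assume
$$\tau_n\sqrt n\to\infty,\qquad \tau_n\sqrt{\log n}\to0. \tag{9}$$
For $r=1$, the number $\tau_n$ is the coefficient of variation of the off-diagonal entries. By (9), $A_n$ is positive with probability tending to one. It is almost surely regular, because it has a density.

**Theorem 5.1** *Let $A_n$ be given by (8) and (9). If $\beta<1$, put*
$$m_n=\frac{(1-\beta^2)^{3/2}}{3\pi}\,\tau_n\sqrt n ,$$
*and let $\theta_n\in(0,1)$.*

1. *If $\beta<1$ and $m_n\theta_n\to x\in(0,\infty)$, then $k_{A_n}(\theta_n)/2$ converges in distribution to a Poisson variable with mean $x$. Moreover,*
$$\mathbb P\big(m_n\theta^*(A_n)>x\big)\to e^{-x}.$$
2. *If $\beta<1$ and $m_n\theta_n\to\infty$, then*
$$\frac{k_{A_n}(\theta_n)}{2m_n\theta_n}\to1\quad\text{in probability}.$$
3. *If $\beta>1$, then $\theta^*(A_n)\to\theta^*(\bar A)$ in probability.*

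**Proof.** See Appendix B. ∎

**Corollary 5.2** *Let $\beta<1$. Fix $\rho$, $\sigma$ and $0\le\delta<\bar\lambda^{-1}$ such that the consumption share $\bar\theta$ of the economy $\bar A$ lies in $(0,1)$. With probability tending to one, balanced growth in the economy $A_n$ is unstable. The number of its unstable modes is asymptotic in probability to $2m_n\bar\theta$.*

**Proof.** The Frobenius root of $A_n$ tends to $\bar\lambda$ by (15) below, so its consumption share tends to $\bar\theta$. The function $k_{A_n}$ is nondecreasing. Apply part 2 of Theorem 5.1 and Proposition 3.2. ∎

## 6 Steady states, patience and aggregation

For a regular technology with $\theta^*(A)>0$, Proposition 3.2 confirms that low discounting gives a local turnpike. Our theorems show that this guarantee disappears as the economy becomes large. In both classes, apart from the case $\beta\ge1$, the critical share tends to zero. Balanced growth is then stable only if almost the whole product is reinvested.

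Take the one-sector model with productivity $R$ and logarithmic utility, and split it as in (8) with $\beta=0$. The steady state rates of profit and growth converge to their one-sector values. Every input coefficient converges to its unperturbed value in relative terms. Nevertheless, the probability that balanced growth is stable is
$$\exp\Big(-\frac{\rho\,\tau_n\sqrt n}{3\pi R}\Big)+o(1).$$
Aggregation therefore gives the right steady state and the wrong answer about its stability.

The reason is geometric. The subdominant eigenvalues fill a small disc around the origin, and the crescent $0<h<\theta$ reaches the origin along the imaginary axis. Only a vanishing fraction of the eigenvalues falls in the crescent, but their number diverges. Own inputs move the disc to the right, and at $\beta=1$ it leaves the axis.

The two classes have different time scales. In the Gaussian case a typical unstable mode has frequency of order $R\sqrt n/\tau_n$, so the result relies on the absence of production lags. In the sparse case, (5) gives a positive fraction of modes with frequencies at most $R/\varepsilon$ and rates of divergence at least $\varepsilon R$, uniformly in $n$.

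Three limits should be noted. We prove that almost all optimal paths leave a neighbourhood of the ray, but we do not describe their later behaviour. In the sparse case we obtain no rate for $\theta^*\to0$. The exact law is proved only for Gaussian differences satisfying (9), and not for arbitrary independent nonnegative coefficients.

## A Proof of Proposition 3.2

On an interior path, $x=A^{-T}s$ and $q=A^{-1}v$. Hence
$$\dot s=(A^{-T}-\gamma)s-v_1^{-1/\sigma}e_1,\qquad \dot v=(R-A^{-1})v. \tag{10}$$
Write $\mu$ for the eigenvalues of $A^{-1}$. The unstable modes are those with $\gamma<\operatorname{Re}\mu<R$.

Let $E$ be the space of initial values of the solutions $v$ of (10) that are bounded on $[0,\infty)$. It lies in the spectral subspace for $\operatorname{Re}\mu\ge R$. Let $P$ be the spectral projection of $A^{-T}$ for $\operatorname{Re}\mu>\gamma$. On the relatively open set of those $v(0)\in E$ with $\inf_t v_1(t)>0$, define the $C^1$ map
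$$\Phi(v(0))=\int_0^\infty e^{-(A^{-T}-\gamma)t}Pe_1\;v_1(t)^{-1/\sigma}\,dt .$$
For such $v(0)$, variation of constants shows that a bounded solution $s$ must satisfy
$$Ps(0)=\Phi(v(0)). \tag{11}$$

We also use the following identity. It holds for any feasible path and any prices with $\dot v=Rv-q$:
$$\frac{d}{dt}(s\cdot v)=(R-\gamma)\,s\cdot v-z\cdot q-x\cdot w-cv_1. \tag{12}$$

**Proof of (i).** The eigenvalues with $\operatorname{Re}\mu\ge\gamma$ are the simple eigenvalue $R$ and those with $\operatorname{Re}\mu>R$. So $E$ is the range of $P^T$, and $\Phi(v^*)=Ps^*$. For $y\in E$, write $y(t)=e^{(R-A^{-1})t}y$. Then
$$y\cdot D\Phi(v^*)y=-\frac1\sigma\int_0^\infty e^{-(R-\gamma)t}y_1(t)^2\,dt .$$
This is negative for $y\ne0$. Otherwise the span of the vectors $y(t)$ would be a nonzero invariant subspace of $A$ orthogonal to $e_1$, contrary to regularity.

Thus $\Phi$ is a local diffeomorphism from $E$ to the range of $P$. For $s(0)$ near $s^*$, choose $v(0)$ by (11). The resulting solution of (10) stays within $O(|s(0)-s^*|)$ of $(s^*,v^*)$. Its price converges to some $\kappa v^*$, and its stock converges to $\kappa^{-1/\sigma}s^*$. Along it $x,q,v>0$ and (4) holds, so it is optimal.

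Let $\tilde s$ be another optimal path from the same stock. It has the same consumption. Applying (12) to both paths with the prices just found gives
$$e^{-(R-\gamma)T}(\tilde s-s)(T)\cdot v(T)=-\int_0^Te^{-(R-\gamma)t}\,\tilde z\cdot q\,dt .$$
By (4), the lower limit of the left side is nonnegative. Hence $\tilde z=0$, and so $\tilde s=s$. Homogeneity extends the conclusion to a cone around $s^*$.

**Proof of (ii).** Consider an interior path, and let $\ell>0$ be a left Frobenius vector. By (10), $\ell\cdot v$ is a positive constant. Since $v\ge0$, it is bounded.

We claim that each component of $v$ is bounded away from zero. Suppose $v_i(t_m)\to0$. A subsequence of the translates $v(t_m+\cdot)$ converges to a bounded solution $\bar v\ge0$ with
$$\bar q=A^{-1}\bar v\ge0,\qquad \ell\cdot\bar v>0,\qquad \bar v_i(0)=0 .$$
Since $\dot{\bar v}_i\le R\bar v_i$, we have $\bar v_i\equiv0$. Then $\bar q_j\equiv0$ whenever $a_{ij}>0$. For such $j$ we get $\dot{\bar v}_j=R\bar v_j$, and boundedness forces $\bar v_j\equiv0$. By irreducibility $\bar v=0$, a contradiction.

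It follows that $c$ is bounded. By (4) and (12), $s\cdot v$ is bounded, and hence so is $s$. Thus (11) holds. The initial stock therefore lies in the image of an open subset of $E\times\ker P$ under the $C^1$ map $(y,y')\mapsto\Phi(y)+y'$. Finally, $\dim E+\dim\ker P\le n-k_A(\theta)$.

**Proof of (iii).** We first show that $D^+V(s^*)=\{v^*\}$. By regularity the pair $(A^{-T}-\gamma,e_1)$ is controllable. So for small $y$ there is a function $\Delta c=O(|y|)$ on $[0,1]$ that steers
$$\dot s=(A^{-T}-\gamma)s-(1+\Delta c)e_1$$
from $s^*+y$ to $s^*$. This path is feasible, because $A^{-T}s$ stays positive. Multiplying the equation by $v^*$ gives $\int_0^1e^{-(R-\gamma)t}\Delta c\,dt=v^*\cdot y$. Hence
$$V(s^*+y)\ge V(s^*)+v^*\cdot y-O(|y|^2),$$
and concavity proves the claim.

The superdifferential is upper semicontinuous and homogeneous. So there is an open cone around $s^*$ on which
$$x^\circ:=A^{-T}s>0,\qquad q^\circ:=A^{-1}v>0\quad\text{for all }v\in D^+V(s).$$
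Along an optimal path in this cone, (3) gives
$$z\cdot q^\circ+x^\circ\cdot w=s\cdot q-x\cdot v=0 .$$
Thus $z=w=0$.

If $k_A(\theta)>0$, parts (ii) and (iii) show that from almost every initial stock every optimal path leaves this cone. ∎

## B Proof of Theorem 5.1

The quantities $h$, $k$ and $\theta^*$ are unchanged when the matrix is multiplied by a positive number, so we take $\bar\lambda=1$. Write $\tau=\tau_n$, $\Lambda=n/\tau$ and $m=n-r$. The notation $O_P(b_n)$ denotes a quantity whose ratio to $b_n$ is bounded in probability. A *Ginibre matrix* has independent real standard normal entries. Its norm is at most $3\sqrt m$ with probability tending to one, and its spectral radius is at most $(1+o(1))\sqrt m$ in probability [2].

In a suitable orthonormal basis, $Y=\Lambda A_n-\beta\sqrt n\,I$ has the form
$$Y=\begin{pmatrix}\Lambda\bar A+G_{11}&G_{12}\\ G_{21}&G_{22}\end{pmatrix},$$
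with independent standard Gaussian blocks of sizes $r$ and $m$.

### B.1 Removing the aggregate technology

We must count eigenvalues in regions much thinner than their spacing, so convergence of the empirical distribution is not enough. We use instead a change of variables similar to the partial Schur decomposition of [10].

**Lemma B.1** *Up to an error $o(1)$ in total variation, the spectrum of $Y$ is distributed as the union of the spectrum of an $m\times m$ Ginibre matrix $H$ and that of an $r\times r$ matrix $\Lambda\bar A+O_P(1)$.*

**Proof.** Let $G_{11},G_{12},L,H$ be independent standard Gaussian matrices, with $L$ of size $m\times r$. Call their joint law the reference law. Put
$$B=\Lambda\bar A+G_{11},\qquad K=L(\Lambda\bar A)^{-1},\qquad \Psi=\begin{pmatrix}B&G_{12}\\ KB-HK&H+KG_{12}\end{pmatrix}.$$
Direct multiplication gives
$$\begin{pmatrix}I&0\\-K&I\end{pmatrix}\Psi\begin{pmatrix}I&0\\K&I\end{pmatrix}=\begin{pmatrix}B+G_{12}K&G_{12}\\0&H\end{pmatrix}.$$
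Since $\|K\|=O_P(\tau/\sqrt n)$, the matrix $\Psi$ has the required spectrum. It remains to compare the laws of $\Psi$ and $Y$.

Let $\mathcal G$ be the event on which $\|H\|\le3\sqrt n$ and $\|G_{11}+G_{12}K\|\le\sqrt n$. Its probability tends to one. On $\mathcal G$, for large $n$, the graph of $K$ is the spectral subspace of $\Psi$ for the eigenvalues of modulus greater than $3\sqrt n$. So $\Psi$ determines $K$, and the map $(G_{11},G_{12},L,H)\mapsto\Psi$ is injective on $\mathcal G$.

Its Jacobian is $|\det(I+\mathcal E)|$, where $\mathcal E$ acts on $m\times r$ matrices by
$$\mathcal E(X)=X(\Lambda\bar A)^{-1}(G_{11}+G_{12}K)-HX(\Lambda\bar A)^{-1}.$$
The trace and the Hilbert–Schmidt norm of $\mathcal E$ are both $O_P(n/\Lambda)=O_P(\tau)$. Hence the Jacobian tends to one in probability.

The lower blocks of $\Psi$ differ from $L$ and $H$ by $KG_{11}-HK$ and $KG_{12}$. Both differences have Hilbert–Schmidt norm $O_P(\tau)$. Also $\langle L,KG_{11}\rangle=O_P(\tau)$. Conditionally on the other matrices, $\langle L,HK\rangle$ and $\langle H,KG_{12}\rangle$ are centred Gaussian functions of $H$ with standard deviations $O_P(\tau)$.

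Let $F$ be the density of $Y$ at $\Psi$, times the Jacobian, divided by the reference density. We have shown that $F\to1$ in probability. Uniformly over Borel sets $\mathcal S$,
$$\mathbb P(Y\in\mathcal S)\ge\mathbb E\big[F\,\mathbf 1_{\mathcal G}\,\mathbf 1_{\{\Psi\in\mathcal S\}}\big]\ge\mathbb P(\Psi\in\mathcal S)-o(1).$$
Applying this also to complements proves the lemma. ∎

### B.2 Eigenvalues in a thin crescent

We use the following formula ([5, 11] for even order, [24] for all orders; the case $j=1$ is in [10]). The $j$-point intensity of the eigenvalues of $H$ in the open upper half-plane is
$$\varphi_j(\zeta_1,\dots,\zeta_j)=\big|\operatorname{Pf}[\mathcal K(a,b)]\big|,$$
where $a,b$ run through $\zeta_1,\bar\zeta_1,\dots,\zeta_j,\bar\zeta_j$ and
$$\mathcal K(a,b)=\frac{a-b}{\sqrt{2\pi}}\,\psi(a)\psi(b)\sum_{l=0}^{m-2}\frac{(ab)^l}{l!},\qquad \psi(x+iy)^2=e^{y^2-x^2}\operatorname{erfc}(\sqrt2|y|).$$
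We have $\psi(\zeta)^2\le e^{-|\zeta|^2}/(\sqrt{2\pi}\,|\operatorname{Im}\zeta|)$, with asymptotic equality as $|\operatorname{Im}\zeta|\to\infty$. Therefore $\varphi_1\le1/\pi$,
$$\varphi_1(\zeta)=\frac{1+o(1)}{\pi}\,e^{-|\zeta|^2}\sum_{l=0}^{m-2}\frac{|\zeta|^{2l}}{l!}\qquad(\operatorname{Im}\zeta\to\infty), \tag{13}$$
and
$$|\mathcal K(a,b)|\le\frac{|a-b|}{2\pi\sqrt{|\operatorname{Im}a\operatorname{Im}b|}}\;e^{-(|a|-|b|)^2/2}. \tag{14}$$

**Lemma B.2** *Let $\beta<1$ and let $J_n\subset[-2\tau/n,2\tau/n]$ be deterministic intervals. Let $X_n$ count the eigenvalues $\zeta$ of $H$ with*
$$\operatorname{Im}\zeta>0,\qquad \operatorname{Re}\frac1{\zeta+\beta\sqrt n}\in J_n .$$
*Put $b_n=(1-\beta^2)^{3/2}n^{3/2}|J_n|/(3\pi)$. If $b_n\to x\in(0,\infty)$, then $X_n$ converges in distribution to a Poisson variable with mean $x$. If $b_n\to\infty$, then $X_n/b_n\to1$ in probability.*

**Proof.** Write $\zeta+\beta\sqrt n=te^{i\phi}$. With probability tending to one, all eigenvalues have $t\le4\sqrt n$. In this range the condition reads $\cos\phi\in tJ_n$. It selects an arc of length $(1+o(1))|J_n|t^2$, on which
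$$\zeta=-\beta\sqrt n+it+O(\tau).$$

Fix a small $\epsilon>0$. The expected number of counted eigenvalues with $t<\epsilon\sqrt n$ is $O(\epsilon^3b_n)$. Let $D$ be the part of the region with $\epsilon\sqrt n\le t\le4\sqrt n$, and let $X_n'$ be the number of eigenvalues in $D$. By (13) and the law of large numbers for Poisson variables, $\varphi_1$ tends to $1/\pi$ where $t^2/n<1-\beta^2$ and to $0$ where $t^2/n>1-\beta^2$. Dominated convergence gives
$$\mathbb EX_n'=(1+o(1))\,b_n\Big(1-\epsilon^3(1-\beta^2)^{-3/2}\Big).$$

On $D$ we have $|\zeta|=\sqrt{\beta^2n+t^2}+O(\tau)$. By (14), all entries of the Pfaffian are bounded, and those linking two different points are at most $Ce^{-c(t-t')^2}$. Here $C,c>0$ may depend on $\epsilon$. Expanding the Pfaffian gives
$$\Big|\varphi_j(\zeta_1,\dots,\zeta_j)-\prod_i\varphi_1(\zeta_i)\Big|\le C_j\sum_{i<l}e^{-c(t_i-t_l)^2}.$$
The area of $D$ is $O(b_n)$, and its arcs have length $O(\tau)$. Integrating over $D^j$, we obtain
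$$\mathbb E\big[X_n'(X_n'-1)\cdots(X_n'-j+1)\big]=(\mathbb EX_n')^j+O(\tau b_n^{j-1}).$$
If $b_n\to x$, these factorial moments give Poisson convergence. If $b_n\to\infty$, the case $j=2$ gives $\operatorname{Var}X_n'=O(b_n)$. Letting $\epsilon\to0$ proves both statements. ∎

### B.3 Conclusion

By Lemma B.1 we may suppose that the eigenvalues of $A_n$ form two groups.

The first group has $r$ members, which converge to the eigenvalues of $\bar A$. The Frobenius root of $\bar A$ is simple, so
$$\lambda_{PF}=1+\beta\tau/\sqrt n+O_P(\tau/n). \tag{15}$$
Since $\theta^*(\bar A)>0$, the values of $h$ at the other $r-1$ members converge to nonzero limits.

The second group consists of the numbers $\lambda=\tau\eta/n$, where $\eta=\zeta+\beta\sqrt n$ and $\zeta$ is an eigenvalue of $H$. For these, $0<h(\lambda)<\theta_n$ is equivalent to
$$\operatorname{Re}\frac1\eta\in\frac{\tau}{n\lambda_{PF}}\,(1-\theta_n,\,1).$$

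*Parts 1 and 2.* By (15), with probability tending to one the endpoints of this interval lie within $\tau/n^2$ of deterministic numbers. In both parts $n\theta_n\to\infty$. So the interval and its closure lie between two deterministic intervals of length $(1+o(1))\theta_n\tau/n$. For each of these, Lemma B.2 applies with $b_n=(1+o(1))m_n\theta_n$. Unstable modes are not real, so each counted eigenvalue corresponds to two of them.

In part 2, the first group contributes at most $r$ modes, which is negligible. In part 1 we have $\theta_n\to0$, and the first group contributes nothing with probability tending to one. This proves both statements about $k_{A_n}$. Using the closed interval with $\theta_n=x/m_n$ gives the law of $\theta^*(A_n)$.

*Part 3.* If $\beta>1$, the bound on the spectral radius of $H$ gives $\operatorname{Re}\eta\ge c\sqrt n$ and $|\eta|\le C\sqrt n$ for all members of the second group, with probability tending to one. Then $\operatorname{Re}(1/\lambda)\ge c'\sqrt n/\tau$, so $h(\lambda)<0$. The critical share is determined by the first group and converges to $\theta^*(\bar A)$. ∎
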